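# A Converse and Sharp Lower Bounds for the One-dimensional Class Cover SLLN

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $\lfloor an\rfloor$ target points and $n$ non-target points uniform on an interval, DeVinney and Wierman showed that the domination number of the class cover catch digraph, divided by $n$, converges almost surely to an explicit function $g(a)$ which increases to $13/9$. We determine all pairs of continuous distributions on the line for which this law holds for every $a$. The two distributions must be equal, and the midpoint of a typical short interval must asymptotically bisect its mass. Some distributions of Hausdorff dimension zero qualify. We also prove two sharp lower bounds, as $a\to\infty$, for the upper limit in $n$ of the normalized domination number. In particular, this upper limit is asymptotically at least $13/9$ whenever the classes share a Hölder continuous distribution function, singular or not. An example shows that the lower limit can be smaller.

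*Keywords* - class cover problem, catch digraphs, domination, strong law of large numbers, singular distribution, Poisson process, nearest neighbors

## 1 Introduction

Let $X$ and $Y$ be disjoint finite subsets of a metric space, called the *target* and *non-target* classes. Around each $x\in X$ place the largest open ball that misses $Y$. The *class cover problem* (CCP) asks for the fewest of these balls that together contain $X$. This is the domination number of the *class cover catch digraph*, which has an arc from $x$ to $x'$ when $x'$ lies in the ball around $x$. In pattern classification, it counts the prototypes kept for the target class.

We write $\Gamma_{n,m}$ for this number when $X$ and $Y$ are independent samples of sizes $n$ and $m$ from distributions $F_X$ and $F_Y$. Priebe, DeVinney and Marchette [PDM01] found its exact distribution for uniform data on an interval, and DeVinney and Wierman [DW02] proved a strong law of large numbers (SLLN) in that case. Wierman and Xiang [WX08] extended the SLLN to bounded continuous densities, and showed that equal densities give the largest limit. A central limit theorem is given in [XW09], and laws of large numbers in higher dimensions in [CWX21]. Ceyhan [Cey08] studied non-uniform target points between two fixed non-target points.

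These laws of large numbers rely on a density, which makes the data look uniform at small scales. We ask how far the law of [DW02] extends without one, and whether some other distribution could improve on its constant.

## 2 One Dimensional CCP

From now on the space is $\mathbb R$, and $F_X,F_Y$ are continuous distribution functions. The points of $Y$ cut the line into *gaps*, and no ball leaves the gap containing its center. Thus $\Gamma_{n,m}$ is the sum over gaps of the number $\alpha$ of balls needed in each.

**Lemma 1** ([PDM01]; see [Cey08, Section 4]). *An unbounded gap needs at most one ball. Suppose a bounded gap $(y,y')$ contains target points, with minimum $x$ and maximum $x'$. Then $\alpha=1$ if some target point $u$ satisfies $y+x'<2u<x+y'$, and $\alpha=2$ otherwise.*

The theorem of [DW02] states that, for $F_X=F_Y=U[0,1]$ and every $a>0$,
$$\lim_{n\to\infty}\frac{\Gamma_{\lfloor an\rfloor,n}}{n}=g(a):=\frac{a(13a+12)}{3(a+1)(3a+4)}\quad a.s.\tag{1}$$
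Note that $g(a)=a-\frac23a^2+O(a^3)$ as $a\to0$, and $g(a)\to\frac{13}9$ as $a\to\infty$.

In general, let $\underline\gamma(a)$ and $\overline\gamma(a)$ be the lower and upper limits of $\Gamma_{\lfloor an\rfloor,n}/n$. By Lemma 2 below, they are almost surely constant.

## 3 Main Results

Let $F$ be continuous, with quantile function $Q$. Call $F$ *balanced* if
$$\int_0^{1-h}\left|F\Big(\frac{Q(t)+Q(t+h)}2\Big)-t-\frac h2\right|dt=o(h)\qquad(h\to0).$$
That is, most intervals of small mass $h$ have about half of their mass on each side of the midpoint. This is an averaged form of the symmetry condition for homeomorphisms of the line [Car67].

**Theorem 1.** *For continuous $F_X$ and $F_Y$, the following are equivalent.*

*(i) The law (1) holds for every $a>0$.*

*(ii) $\Gamma_{\lfloor an\rfloor,n}/n\to g(a)$ in probability for every $a$ in some nonempty open interval.*

*(iii) $F_X=F_Y$, and this distribution is balanced.*

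The converse direction comes from a lower bound that ties the two extreme regimes of $a$ together.

**Theorem 2.** *Let $F_X$ and $F_Y$ be continuous, and put $\kappa=\liminf_{a\to0}\,(a-\underline\gamma(a))/a^2$. If $\kappa<\infty$, then*
$$\kappa\cdot\liminf_{a\to\infty}\overline\gamma(a)\ \ge\ \frac{26}{27}.$$

Uniform data attain the bound, since $\frac23\cdot\frac{13}9=\frac{26}{27}$. So no pair of continuous distributions can use fewer than $13/9$ balls per gap for large $a$ while saving no more balls than uniform data, to second order, for small $a$.

Let $\zeta(F)$ be the largest mass that $F$ gives to a Borel set of Hausdorff dimension zero. It vanishes when $F$ is Hölder continuous or has a density.

**Theorem 3.** *Let $F_X$ and $F_Y$ be continuous, with $F_Y$ absolutely continuous with respect to $F_X$. Then*
$$\liminf_{a\to\infty}\overline\gamma(a)\ \ge\ \frac{13}9-\frac49\,\zeta(F_Y).$$
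*Suppose also that $F_X=F_Y=F$, that $\zeta(F)=0$, and that $\underline\gamma=\overline\gamma$. If $\overline\gamma(a)\to\frac{13}9$ as $a\to\infty$, then $F$ is balanced and $\overline\gamma=g$.*

Thus $13/9$ is the least possible constant for a strong law with a common Hölder continuous distribution, and (1) is the only such law attaining it. No bound of this kind holds gap by gap: in a fixed gap, the limiting probability of needing two balls can be any number in $[0,1]$ [Cey08, Example 4.9].

**Theorem 4.** *Take $F_X=F_Y=F$.*

*(i) Every $F$ with a density is balanced. There is also a balanced $F$ carried by a compact set of Hausdorff dimension zero.*

*(ii) For each $\zeta\in[0,1]$ there is a continuous $F$ with $\zeta(F)=\zeta$ and $\underline\gamma(a)=\overline\gamma(a)=\zeta\frac a{1+a}+(1-\zeta)g(a)$ for all $a$.*

*(iii) There is a Hölder continuous $F$ with $\underline\gamma(a)=\frac a{1+a}$ for all $a$.*

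By (ii), Theorem 3 is sharp for every value of $\zeta$. By (iii), its upper limit cannot be replaced by a lower limit. It also follows that, for large $a$, the distribution in (iii) obeys no strong law.

## 4 Sketch of Proof

We measure position by probability mass. The samples then look locally like Poisson processes, and all of the geometry is contained in the map $M(s,t)$ that gives the mass coordinate of the midpoint of two points. Magnifying around a random point produces a random map $M$ whose law is translation invariant. After averaging over scales, its law is also dilation invariant. This device is borrowed from the study of scenery flows of fractal measures [Hoc10].

For large $a$, a gap needs two balls with probability $1/((1+\partial_1M)(1+\partial_2M))$, unless its midpoint sticks to an endpoint. When an interval slides at unit speed, its midpoint moves at mean speed at most one. Convexity then gives the lower bound $4/9$ for this probability. Sticking occurs only on a set of dimension zero, and Theorem 3 follows.

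Theorem 1 is harder. A part of the distribution where midpoints stick needs only one ball per gap, and it might offset parts that need more than $13/9$. We exclude this by looking at small $a$ as well. An invariant law is a mixture of three types: $M$ is the maximum or minimum, $M$ is the arithmetic mean, or $\partial_1M\,\partial_2M=0$ with no sticking. The product in Theorem 2 equals $1$ for the first type and $26/27$ for the second. Two counting arguments for nearest neighbors show that it is at least $39/40$ for the third.

## 5 Proof

If $\phi$ is a function and $P$ a probability law, we write $\phi(P)$ for $\int\phi\,dP$.

### 5.1 Midpoint Maps

For strictly increasing $Q:\mathbb R\to\mathbb R$, put
$$M_Q(s,t)=\sup\{u:2Q(u)\le Q(s)+Q(t)\}.$$
The same definition for a quantile function gives $F\big((Q(s)+Q(t))/2\big)$. The map $M_Q$ is symmetric, nondecreasing in each variable, and lies between $\min(s,t)$ and $\max(s,t)$. Moreover,
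$$u<M_Q(s,t)\Rightarrow2Q(u)<Q(s)+Q(t),\qquad u>M_Q(s,t)\Rightarrow2Q(u)>Q(s)+Q(t).\tag{2}$$

Let $\mathcal M$ be the closure of these maps in $L^1_{loc}(\mathbb R^2)$. By Helly's selection theorem, it is a compact metrizable space. We represent an element by its right-continuous version, which is symmetric, monotone and between min and max. If $M_j\to M$ in $\mathcal M$, then for any monotone versions of the $M_j$ and any $\epsilon>0$, averaging over small squares gives
$$M(s-\epsilon,t-\epsilon)\le\liminf_j M_j(s,t)\le\limsup_j M_j(s,t)\le M(s+\epsilon,t+\epsilon).\tag{3}$$

A function on $\mathbb R^2$ that is nondecreasing in each variable is differentiable almost everywhere [CC87]. In particular, (3) gives convergence almost everywhere. We let $\partial_1M,\partial_2M$ be the partial derivatives at points of differentiability, and zero elsewhere.

Translations and dilations act continuously on $\mathcal M$ by
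$$M^{c,\lambda}(s,t)=\frac{M(c+\lambda s,c+\lambda t)-c}{\lambda},\qquad c\in\mathbb R,\ \lambda>0.$$
They fix $\max$, $\min$, and $\mathrm{mid}(s,t)=(s+t)/2$. We call a law on $\mathcal M$

- *stationary* if it is preserved by translations;
- *invariant* if it is preserved by translations and dilations;
- *proper* if almost surely $s<M(s,t)<t$ for almost all $s<t$.

### 5.2 Poisson Representation

Let $M\in\mathcal M$, and consider a gap $(s,t)$ whose extreme target points are $x\le x'$. Define $\alpha=1$ if a target point lies in $[M(s,x'),M(x,t)]$, and $\alpha=2$ otherwise. An empty gap has $\alpha=0$. If $M=M_Q$ and the points have a joint density, then (2) shows that this agrees almost surely with Lemma 1 for the images of the points under $Q$.

For $\xi\in[0,2]$ we always write $\eta=2-\xi$. Take independent target and non-target Poisson processes of rates $a\xi$ and $\eta$. Let $H_a(\xi,M)$ be the expected sum of $\alpha$ over the gaps with left endpoint in $[0,1]$. Conditioning on $s,x,x',t$ gives
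$$H_a(\xi,M)=\frac{a\xi\eta}{a\xi+\eta}+\int(a\xi\eta)^2e^{-\eta(t-s)-a\xi[(x-s)+(t-x')+M(x,t)-M(s,x')]}\,ds\,dx\,dx'\,dt,\tag{4}$$
where the integral is over $0\le s\le1$, $s<x<M(s,x')$ and $M(x,t)<x'<t$.

Dominated convergence and the bound $H_a\le2\eta$ show that $H_a$ is continuous on $[0,2]\times\mathcal M$. Formula (4) is also analytic in $a$ in the sector $|\arg a|<\pi/4$, where its modulus is at most $3\eta$.

Put $G_a(M)=H_a(1,M)$. Then $G_a(\max)=G_a(\min)=a/(1+a)$, and $G_a(\mathrm{mid})=g(a)$ by the Poisson calculation in [DW02, Section 6].

Now let $F=(F_X+F_Y)/2$, with quantile function $Q$. Under $F$, the target and non-target observations are mapped to variables on $(0,1)$ with densities $f$ and $2-f$, for some $f$. We recover the observations by applying $Q$.

For $0<h<1/2$, let $Q_h$ agree with $Q$ on $[h,1-h]$ and continue with slope one outside. Put $M_{\tau,h}=(M_{Q_h})^{\tau,h}$. Let $\Pi_h$ be the law of $(f(\tau),M_{\tau,h})$ for $\tau$ uniform on $(0,1)$.

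**Lemma 2.** *If $nh_n\to1$, then $\Gamma_{\lfloor an\rfloor,n}/n-H_a(\Pi_{h_n})\to0$ almost surely. Hence $\underline\gamma(a)$ and $\overline\gamma(a)$ are the lower and upper limits of $H_a(\Pi_h)$ as $h\to0$.*

**Proof:** Write $\Gamma=\Gamma_{\lfloor an\rfloor,n}$ and $h=h_n$. By Lemma 1, changing one observation changes $\Gamma$ by at most $8$. The bounded differences inequality [McD89] gives
$$P[|\Gamma-E\Gamma|\ge\epsilon n]\le2e^{-\epsilon^2n/(32(1+a))},$$
which is summable. So it suffices to treat $E\Gamma/n$. Up to $O(1/n)$, this is the mean of $\alpha$ for the gap to the right of one given non-target point.

Condition on that point having mass coordinate $\tau$, a Lebesgue point of $f$ with $f(\tau)<2$. For fixed $K$, rescale the other points in $[\tau,\tau+Kh]$ to $[0,K]$. They converge in total variation to independent Poisson processes of rates $af(\tau)$ and $2-f(\tau)$. The gap lies in this window with probability close to one when $K$ is large.

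Let $A(\xi,M,s)$ be $\eta$ times the mean of $\alpha$ for a Poisson gap starting at $s$. Total variation estimates are uniform in $M$, so dominated convergence gives
$$E\Gamma/n=\int_0^1A(f(\tau),M_{\tau,h},0)\,d\tau+o(1).$$
We have $A(\xi,M_{\tau+sh,h},0)=A(\xi,M_{\tau,h},s)$. Also $A$ is continuous in $\xi$, uniformly in $M$ and $s$, and $f(\cdot+sh)\to f$ in $L^1$. We may therefore replace the starting point $0$ by $s$ and average over $s\in[0,1]$. The result is $H_a(\Pi_h)+o(1)$. For the last assertion, take $n=\lfloor1/h\rfloor$. □

Let $\mathcal L$ be the set of weak limit points of $\Pi_h$ as $h\to0$. Let $\Pi^*$ be a weak limit point of $\frac1T\int_1^{T+1}\Pi_{e^{-x}}\,dx$ as $T\to\infty$. Translations and dilations act on these laws through the coordinate $M$.

**Lemma 3.** *Each law in $\mathcal L$ is stationary, dilations map $\mathcal L$ into itself, and $\Pi^*$ is invariant.*

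**Proof:** Fix $c,\lambda$ and a square in $\mathbb R^2$. The maps $(M_{\tau,h})^{c,\lambda}$ and $M_{\tau+ch,\lambda h}$ agree on the square, except for a set of $\tau$ whose measure tends to zero with $h$. Also $f(\cdot+ch)\to f$ in $L^1$. So the image of $\Pi_h$ under $(c,\lambda)$, minus $\Pi_{\lambda h}$, tends weakly to zero. All three claims follow. □

Under $\Pi^*$, the variable $\xi$ has the law of $f(\tau)$, so $E\xi=E\eta=1$. The conditional law $P^\xi$ of $M$ given $\xi$ is almost surely invariant, as we see by testing a countable dense set of pairs $(c,\lambda)$. Rescaling the non-target process to rate one, we obtain
$$\underline\gamma(a)\le H_a(\Pi^*)=E\big[\eta\,G_{a\xi/\eta}(P^\xi)\big]\le\overline\gamma(a),\tag{5}$$
where the integrand is zero if $\xi\eta=0$.

### 5.3 Many Target Points

The limit $G_\infty(M)=\lim_{a\to\infty}G_a(M)$ always exists. To see this, set $\xi=1$, $x=s+u/a$ and $x'=t-v/a$ in (4). The integrand is then dominated by $e^{-(t-s)-u-v}$.

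If $M(s,t)\in\{s,t\}$, no $x,x'$ satisfy the constraints. If $s<M(s,t)<t$ and $M$ is differentiable at $(s,t)$, the constraints hold for large $a$, and
$$a[M(x,t)-M(s,x')]\to u\,\partial_1M(s,t)+v\,\partial_2M(s,t).$$
Integrating over $u$ and $v$, we find for stationary $P$ that
$$G_\infty(P)=1+\int_0^\infty e^{-h}\,E\left[\frac{\mathbf 1\{0<M(0,h)<h\}}{(1+\partial_1M(0,h))(1+\partial_2M(0,h))}\right]dh.\tag{6}$$
For a fixed gap and a smooth density, this product appears in [Cey08, Theorem 5.1].

**Lemma 4.** *If $P$ is stationary and proper, then $G_\infty(P)\ge\frac{13}9$, with equality only for $P=\delta_{\mathrm{mid}}$.*

**Proof:** Write $\sigma=\partial_1M+\partial_2M$. The function $t\mapsto M(t,t+h)$ is nondecreasing and grows by at most $T+h$ on $[0,T]$. So $\int_0^T\sigma(t,t+h)\,dt\le T+h$. Taking expectations and letting $T\to\infty$ gives $E\sigma(0,h)\le1$.

The denominator in (6) is at most $(1+\sigma/2)^2$. By Jensen's inequality, the integral in (6) is at least $(3/2)^{-2}=4/9$.

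Equality forces $\partial_1M=\partial_2M=\frac12$ almost everywhere, almost surely. A monotone function grows at least by the integral of its derivative, and $M(t,t)=t$. Hence both $M(s,t)-s$ and $t-M(s,t)$ are at least $(t-s)/2$ for almost all $s<t$. Thus $M=\mathrm{mid}$. □

### 5.4 Few Target Points

Given $M$ and an increasing sequence $(z_i)$, label $z_i$ with $L$ if $z_i<M(z_{i-1},z_{i+1})$, and with $R$ otherwise. For $M=M_Q$, apart from ties, the label gives the side on which the nearest neighbor of $Q(z_i)$ lies.

Let $P$ be stationary, and let $z_0<z_1<z_2<z_3$ have independent standard exponential spacings, independent of $M$. Define $q(P)$ as the probability that $z_1,z_2$ are labeled $LR$. By stationarity, we may place any one of the four points at the origin. We have $q(\delta_{\max})=q(\delta_{\min})=0$. Also $q(\delta_{\mathrm{mid}})=\frac13$, the probability that the middle spacing is the largest.

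With rates $a$ and $1$, a gap contains $j$ target points with probability $a^j/(1+a)^{j+1}$. The mean of $j$ is $a$. We have $\alpha\le j$, with equality for $j\le1$. When $j=2$, almost surely $\alpha=2$ exactly when the two target points are labeled $LR$. For invariant $P$ this has conditional probability $q(P)$, so
$$0\le a-G_a(P)=(1-q(P))\,a^2+O(a^3)\qquad(a\to0).\tag{7}$$

**Lemma 5.** *If $P$ is stationary, then $q(P)\le\frac25$.*

**Proof:** Take $n$ independent points from a continuous distribution on the line, and label each by the side of its nearest neighbor. The labels split into blocks $R^iL^j$ with $i,j\ge1$. The number $C$ of blocks is the number of occurrences of $RL$. Put $c_n=EC$.

Delete one point. Only the two adjacent labels can change: the left one from $R$ to $L$, and the right one from $L$ to $R$. So the other blocks are unaffected, and no $RL$ appears across a block boundary. We sum the resulting change in $C$ over the $b$ points of one block.

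- If $b=2$, one letter remains, and the sum is $-2$.
- If $b=3$, two letters remain, and the sum is at most $0$.
- If $b\ge4$, the remainder of the block on either side of the deleted point has the form $R^iL^j$ with $i,j\ge0$. So $C$ grows by at most one, and does not grow when an end of the block is deleted. The sum is at most $b-2$.

In each case the sum is at most $2b-6$. Adding over blocks and taking expectations, we get
$$n(c_{n-1}-c_n)\le2n-6c_n.$$
With $e_n=c_n-\frac25n$, this reads $ne_{n-1}\le(n-6)e_n$. If $e_n>0$ for some $n\ge6$, then $e_N$ grows at least like $N^6$, contradicting $e_N\le N$. Thus $c_n\le\frac25n+2$ for all $n$.

Now take a Poisson process of rate one on $[0,T]$. For $M=M_Q$, the expected number of occurrences of $LR$ among its interior points is at most $\frac25T+2$. This expectation is continuous in $M$, so the bound holds on all of $\mathcal M$. Its mean under $P$ is $Tq(P)+O(1)$. Let $T\to\infty$. □

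### 5.5 Invariant Laws

**Lemma 6.** *An invariant law is a mixture of $\delta_{\max}$, $\delta_{\min}$ and a proper invariant law.*

**Proof:** The events $\{M(-h,0)=0\}$ decrease as $h$ increases, and all have the same probability. So they agree almost surely. Put $S=\{t:M(t-1,t)=t\}$. For fixed $s<t$, it follows that almost surely $M(s,t)=t$ if and only if $t\in S$.

By dilation invariance, $P[\mathbf 1_S(0)\ne\mathbf 1_S(h)]$ does not depend on $h>0$. By stationarity, it equals
$$E\int_0^1|\mathbf 1_S(t)-\mathbf 1_S(t+h)|\,dt,$$
which tends to zero with $h$. So it is zero, and by Fubini's theorem $S$ is almost surely null or conull. In the second case $M=\max$. In the first, $M(s,t)<t$ for almost all $s<t$. The same argument applies to $\min$. □

For $M\in\mathcal M$, write $m\succ t$ if there is an $s$ with $M(s,t)=m$ and $\partial_1M(s,t)>0=\partial_2M(s,t)$. The proof of (i) below uses the cancellation argument of additive conjoint measurement [KLST71].

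**Lemma 7.** *Let $M\in\mathcal M$.*

*(i) If $\partial_1M(s,t)>0$ and $\partial_2M(s,t)>0$, then $M^{s,\delta}\to\mathrm{mid}$ as $\delta\to0$.*

*(ii) The relations $m\succ t$ and $t\succ m$ cannot both hold.*

**Proof:** Fix a sequence $M_{Q_j}\to M$. By "eventually" we mean for all small $\delta>0$, and then for all $j$ large enough depending on $\delta$.

Suppose $M$ is differentiable at $(s,t)$, with value $m$ and partial derivatives $\beta_1>0$ and $\beta_2\ge0$. Abbreviate
$$A(x)=Q_j(s+\delta x),\qquad B(y)=Q_j(t+\delta y),\qquad C(w)=Q_j(m+\delta w).$$
For fixed $x,y,w,w'$, differentiability together with (3) and (2) gives
$$w<\beta_1x+\beta_2y<w'\ \Longrightarrow\ \text{eventually }\ 2C(w)<A(x)+B(y)<2C(w').\tag{8}$$
In particular, $\beta_1x+\beta_2y<\beta_1x'+\beta_2y'$ implies that eventually $A(x)+B(y)<A(x')+B(y')$.

(i) Fix $x,d$ and $\epsilon>0$, and put $y=\beta_1d/\beta_2$. Eventually
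$$A(x-d)+B(y)<A(x+\epsilon)+B(0),\qquad A(x+d)+B(0)<A(x+\epsilon)+B(y).$$
Adding gives $A(x-d)+A(x+d)<2A(x+\epsilon)$. By (2) and (3), for all small $\delta$,
$$M^{s,\delta}(x-d-\epsilon,\,x+d-\epsilon)\le x+\epsilon.$$
As $x,d,\epsilon$ are arbitrary, $\limsup_{\delta\to0}M^{s,\delta}\le\mathrm{mid}$ pointwise. Reversing the sign of $\epsilon$ gives the matching lower bound.

(ii) Suppose $\beta_2=0$. Apply (8) with $x=1/(2\beta_1)$ and $y=\pm1$. Eventually
$$B(1)-B(-1)<2[C(1)-C(0)].$$
With $x=-1/(2\beta_1)$ we get $B(1)-B(-1)<2[C(0)-C(-1)]$. Averaging the two bounds, we see that $m\succ t$ implies, eventually,
$$Q_j(t+\delta)-Q_j(t-\delta)<Q_j(m+\delta)-Q_j(m-\delta).$$
This cannot also hold with $m$ and $t$ exchanged. □

**Lemma 8.** *If $P$ is invariant and proper, and $P[M=\mathrm{mid}]=0$, then*
$$G_\infty(P)\ge1+\frac1{2-q(P)}.$$

**Proof:** By invariance and Fubini's theorem, $M$ is almost surely differentiable at any fixed pair $s<t$. The law of its derivative there does not depend on the pair.

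Let $\mathcal B$ be the event that $M^{0,\delta}\to\mathrm{mid}$ as $\delta\to0$. It is preserved by dilations. So for any neighborhood $U$ of $\mathrm{mid}$,
$$P[\mathcal B,\ M\notin U]=P[\mathcal B,\ M^{0,\delta}\notin U]\to0.$$
Hence $P[\mathcal B]=0$. By Lemma 7(i), $\partial_1M\,\partial_2M=0$ almost surely at each fixed pair. Put $\sigma_i=E\,\partial_iM(0,1)$. Then (6) and Jensen's inequality give
$$G_\infty(P)\ge1+\frac1{1+\sigma_1+\sigma_2}.$$

It remains to show that $\sigma_1+\sigma_2\le1-q(P)$. With $z_0,\dots,z_3$ as in Section 5.4, consider the events
$$\{z_1\succ z_2,\ z_1\text{ is }R\},\qquad\{z_2\succ z_1,\ z_2\text{ is }L\},\qquad\{z_1\text{ is }L,\ z_2\text{ is }R\}.$$
They are disjoint by Lemma 7(ii), and the third has probability $q(P)$. We show that the first two have probabilities $\sigma_1$ and $\sigma_2$.

Place $z_2$ at $0$, so that $(z_0,z_1)$ has density $e^{z_0}$ on $z_0<z_1<0$. Given $M$, put
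$$\varphi(s)=M(s,0),\qquad D=\{s<0:\partial_1M(s,0)>0=\partial_2M(s,0)\}.$$
The nondecreasing function $\varphi$ has a positive finite derivative at each point of $D$. So it is injective on $D$, and $s\le\varphi(s)<0$ there.

Now $z_1\succ0$ means that $z_1=\varphi(s)$ for some $s\in D$. In that case $z_1$ is labeled $R$ exactly when $\varphi(z_0)\le\varphi(s)$, that is, when $z_0\le s$. The conditional probability of the first event is therefore
$$\int_{\varphi(D)}e^{\varphi^{-1}(m)}\,dm=\int_De^s\,\partial_1M(s,0)\,ds.$$
Since $\partial_1M\,\partial_2M=0$ almost surely, the expectation of this integral is $\sigma_1$. Placing $z_1$ at $0$ and reversing left and right gives $\sigma_2$ for the second event. □

**Lemma 9.** *If $P$ is invariant, then $(1-q(P))\,G_\infty(P)\ge\frac{26}{27}$, with equality only for $P=\delta_{\mathrm{mid}}$.*

**Proof:** By Lemma 6, $P$ is a mixture of $\delta_{\max}$, $\delta_{\min}$, $\delta_{\mathrm{mid}}$ and a law as in Lemma 8. The product equals $1$ for the first two and $\frac{26}{27}$ for the third. For the fourth, put $u=2-q$. Lemma 5 gives $u\ge\frac85$, so by Lemma 8 the product is at least
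$$(u-1)\Big(1+\frac1u\Big)=u-\frac1u\ge\frac{39}{40}>\frac{26}{27}.$$
Both $1-q$ and $G_\infty$ are affine in $P$. By the Cauchy-Schwarz inequality, $\sqrt{(1-q)G_\infty}$ is concave in $P$, and the lemma follows. □

### 5.6 Proof of Theorem 2

By (5) and $E\xi=1$,
$$\frac{a-\underline\gamma(a)}{a^2}\ge E\left[\frac{a\xi-\eta\,G_{a\xi/\eta}(P^\xi)}{a^2}\right].$$
By (7), the integrand is nonnegative. As $a\to0$, it tends to $\xi^2(1-q(P^\xi))/\eta$ if $\eta>0$, and to infinity if $\eta=0$. Since $\kappa<\infty$, Fatou's lemma shows that $\eta>0$ almost surely and
$$\kappa\ge E\big[\xi^2(1-q(P^\xi))/\eta\big].$$

Letting $a\to\infty$ in (5) instead gives
$$\liminf_{a\to\infty}\overline\gamma(a)\ge E\big[\eta\,\mathbf 1\{\xi>0\}\,G_\infty(P^\xi)\big].\tag{9}$$
We multiply these bounds, and apply the Cauchy-Schwarz inequality and Lemma 9:
$$\kappa\cdot\liminf_{a\to\infty}\overline\gamma(a)\ \ge\ \Big(E\Big[\xi\sqrt{(1-q(P^\xi))\,G_\infty(P^\xi)}\Big]\Big)^2\ \ge\ \frac{26}{27}.\tag{10}$$
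□

### 5.7 Proof of Theorem 1

Clearly (i) implies (ii). Suppose (ii) holds. By Lemma 2, each $\Pi\in\mathcal L$ satisfies $H_a(\Pi)=g(a)$ on an interval. By analyticity, this holds for all $a>0$. Compactness gives $H_a(\Pi_h)\to g(a)$ for all $a$, and Lemma 2 gives (i).

When $F_X=F_Y$ we have $\xi\equiv1$, and we regard $\Pi_h$ as a law on $\mathcal M$. In this case,
$$F\text{ is balanced}\iff\Pi_h\to\delta_{\mathrm{mid}}\text{ as }h\to0.\tag{11}$$
Indeed, balance says that $M_{\tau,h}(0,1)\to\frac12$ in probability. This follows from $\Pi_h\to\delta_{\mathrm{mid}}$ by (3). Conversely, balance at scale $(v-u)h$ gives $E|M_{\tau,h}(u,v)-\frac{u+v}2|\to0$ for each $u<v$, and we integrate over a square. By (11) and Lemma 2, (iii) implies (i).

Now assume (i). Then $\kappa=\frac23$, and every inequality leading to (10) is an equality. By Lemma 9, $P^\xi=\delta_{\mathrm{mid}}$ almost surely on $\{\xi>0\}$. Equality in the Cauchy-Schwarz inequality then makes $\xi/\eta$ a constant $c$ on $\{\xi>0\}$. Equality in the bound for $\kappa$ gives $\frac23=\frac23c\,E\xi$, so $c=1$. Thus $\xi\in\{0,1\}$, and $E\xi=1$ forces $\xi=1$ almost surely. Hence $F_X=F_Y$.

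It remains to pass from averages over scales to every scale. Take $P\in\mathcal L$, and let $P_\lambda$ be its image under $M\mapsto M^{0,\lambda}$. By Lemma 3, each $P_\lambda$ is stationary and satisfies $G_a(P_\lambda)=g(a)$ for all $a$.

Any limit point of $\frac1T\int_0^TP_{e^{-x}}\,dx$ as $T\to\infty$ is invariant and also has $G_a=g(a)$. It therefore has $q=\frac13$ by (7), and $G_\infty=\frac{13}9$. By Lemma 9, it equals $\delta_{\mathrm{mid}}$.

Put
$$\theta(h)=P[M(0,h)\in\{0,h\}]=P[M(0,h)=0]+P[M(-h,0)=0].$$
The second expression shows that $\theta$ is nonincreasing. Also $\theta(h)$ is the $P_h$-probability of the set $\{M:M(0,1)\in\{0,1\}\}$, which by (3) misses a neighborhood of $\mathrm{mid}$. So $\frac1T\int_0^T\theta(e^{-x})\,dx\to0$, and monotonicity forces $\theta\equiv0$.

Thus $P$ is proper. Since $G_\infty(P)=\frac{13}9$, Lemma 4 gives $P=\delta_{\mathrm{mid}}$. This holds for every $P\in\mathcal L$, so $F$ is balanced by (11). □

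### 5.8 Proof of Theorem 3

Absolute continuity means that $\xi>0$ almost surely. The bound (9) does not use $\kappa<\infty$. Together with Lemmas 4 and 6, it gives
$$\liminf_{a\to\infty}\overline\gamma(a)\ge\frac{13}9-\frac49\,\omega,\qquad\omega=\int\eta\,\mathbf 1\{M\in\{\max,\min\}\}\,d\Pi^*.$$
We show that $\omega\le\zeta(F_Y)$.

Fix an integer $K$ and points $1/e=u_0<\dots<u_K=1$. If $M_Q$ is close enough to $\max$, then $M_Q(-1,u_{i+1})>u_i$ for each $i$, by (3). Then (2) gives
$$Q(u_{i+1})-Q(-1)>2[Q(u_i)-Q(-1)].$$
The case of $\min$ is symmetric. So there is an open set $U_K\supset\{\max,\min\}$ such that, for any strictly increasing $Q$,
$$M_Q\in U_K\ \Longrightarrow\ Q(1)-Q(-1)\ge2^K\,[Q(1/e)-Q(-1/e)].$$

Return to the quantile function $Q$ of $F=(F_X+F_Y)/2$. For $\tau\in(0,1)$ and large $x$, put
$$\ell_\tau(x)=-\log\big[Q(\tau+e^{-x})-Q(\tau-e^{-x})\big],\qquad\Lambda(\tau)=\limsup_{x\to\infty}\frac{\ell_\tau(x)}x.$$
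The function $\ell_\tau$ is nondecreasing, and $\ell_\tau(x+1)-\ell_\tau(x)\ge K\log2$ whenever $M_{\tau,e^{-x}}\in U_K$. Integrating in $x$, we see that the set of such $x$ has upper density at most $\Lambda(\tau)/(K\log2)$. Since $U_K$ is open, weak convergence and Fatou's lemma give
$$\omega\le\int_0^1(2-f(\tau))\min\Big\{1,\frac{\Lambda(\tau)}{K\log2}\Big\}\,d\tau.$$
Letting $K\to\infty$, we find that $\omega$ is at most the $F_Y$-mass of $Z=Q(\{\Lambda=\infty\})$.

For each $\epsilon>0$, every point of $Z$ is the center of arbitrarily small closed balls whose radius $r$ and $F$-mass $p$ satisfy $r^\epsilon\le p$. By Vitali's covering lemma, the $\epsilon$-dimensional Hausdorff measure of $Z$ is finite. So $Z$ has dimension zero, and $\omega\le\zeta(F_Y)$.

Under the additional hypotheses, $\xi\equiv1$ and $\omega=0$, so $\Pi^*$ is proper. By (5), $\overline\gamma(a)=G_a(\Pi^*)$ for all $a$. If this tends to $\frac{13}9$, then Lemma 4 gives $\Pi^*=\delta_{\mathrm{mid}}$. Hence $\underline\gamma=\overline\gamma=g$, and $F$ is balanced by Theorem 1. □

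## 6 Examples

We now prove Theorem 4. If $F$ has a density, then $Q$ has a finite positive derivative at almost every $\tau$. At such points $M_{\tau,h}\to\mathrm{mid}$, so $F$ is balanced by (11).

The remaining examples come from one construction. Divide $[0,1)$ repeatedly into *cells*, splitting each cell $I$ into $r\ge2$ equal intervals $I_1,\dots,I_r$, listed from left to right. To each cell attach a closed interval $J(I)$, with
$$J(I_v)=\psi([p_v,p_v+\epsilon]).$$
Here $0<\epsilon<\frac12$, and $\psi$ is the increasing affine map from $[p_1,p_r+\epsilon]$ onto $J(I)$. The split is *arithmetic* if $p_v=v$, and *geometric* if $p_v=3^v$. Let $F$ be the continuous distribution that gives mass $|I|$ to each $J(I)$.

Take $s\le t$ in the interiors of $I_v$ and $I_w$. In an arithmetic split, $M_Q(s,t)$ lies in the closure of $I_{\lfloor(v+w)/2\rfloor}$. In a geometric split, it lies in the closure of $I_w$, because $3^w/2>3^{w-1}+\epsilon$. Hence
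$$\Big|M_Q(s,t)-\frac{s+t}2\Big|\le2|I_1|\ \ \text{(arithmetic)},\qquad0\le t-M_Q(s,t)\le|I_1|\ \ \text{(geometric)}.\tag{12}$$

**Parts (i) and (ii).** For $k\ge0$, put $b_k(\tau)=2^k+\lfloor2^k\tau\rfloor$. Let the stage $k$ cell of $\tau$ be its dyadic interval of length $2^{-b_k(\tau)}$. Since $b_k\ge k+1$, the function $b_{k+1}$ is constant on each stage $k$ cell. So these cells form nested partitions with equal splits. Attach $[0,1]$ and $[2,3]$ to the two stage $0$ cells.

At each split, choose $\epsilon$ so small that $|J(I)|\le|I|^k$ for all stage $k$ cells with $k\ge1$. Then $\sum_I|J(I)|^{1/k}\le1$ at each such stage. Thus $F$ is carried by a compact set of Hausdorff dimension zero.

Let $h=2^{-x}$, with $x$ large. A given integer $b\ge1$ occurs in the sequence $(b_k(\tau))$ for a set of $\tau$ of measure at most $2/b$. So, outside a set of measure $O(x^{-1/2})$, no $b_k(\tau)$ is within $\sqrt x$ of $x$. Each remaining $\tau$ lies in a cell $I$ with
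$$|I|\ge2^{\sqrt x}h\qquad\text{and}\qquad|I_1|\le2^{-\sqrt x}h.$$
For fixed $K$, the window $[\tau-Kh,\tau+Kh]$ lies inside this cell, except for a further set of $\tau$ of measure $O(K2^{-\sqrt x})$.

By (12), $\Pi_h\to\delta_{\mathrm{mid}}$ if all splits are arithmetic. With (11), this proves (i).

If all splits are geometric, then $\Pi_h\to\delta_{\max}$. Mix this distribution, with weight $\zeta$, and $U[4,5]$, with weight $1-\zeta$. The mixture has $\zeta(F)=\zeta$ and $\Pi_h\to\zeta\delta_{\max}+(1-\zeta)\delta_{\mathrm{mid}}$. Lemma 2 now gives (ii).

**Part (iii).** Start with $J([0,1))=[0,1]$. At stages $k_2<k_3<\cdots$ use geometric splits with $\epsilon=\frac14$, taking $r=i$ at stage $k_i$. At every other stage, simply halve both $I$ and $J(I)$.

If the $k_i$ grow fast enough, every stage $k$ interval has length at least $4^{-k}$ and mass at most $2^{-k}$. An interval of length at most $4^{-k}$ meets at most three of them, so $F$ is Hölder continuous with exponent $\frac12$.

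Let $m_i$ be the common length of the cells that are split at stage $k_i$, and take $h_i=m_i/\sqrt i$. Then (12) gives $\Pi_{h_i}\to\delta_{\max}$. By Lemma 2, $\underline\gamma(a)\le a/(1+a)$. The reverse inequality follows from (4). □

## 7 Discussion

The law (1), taken over all ratios $a$, detects exactly one property of a pair of continuous distributions: they are equal and balanced. Among bounded continuous densities, [WX08] shows that $g$ is the largest possible limit. Theorem 3 places its constant at the opposite extreme. Among strong laws for a common distribution that gives no mass to sets of dimension zero, $13/9$ is the smallest possible value at $a=\infty$.

Theorem 1 uses an interval of ratios, and we have not characterized the pairs that satisfy (1) for a single $a$. The proofs also depend on the order of the line, through both the midpoint map and the nearest neighbor labels. We do not know whether uniform data have a similar minimizing property in higher dimensions.
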